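# Over Polytopes, the Single Reverse Polar Problem Is Quadratically Harder than the Canonical DC Problem under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Single Reverse Polar problem (SRP) the polar variables enter the objective function, while in the Canonical DC problem (CDC) they do not. Testing global optimality therefore means solving a bilinear program with one coupling constraint instead of a disjoint one. We determine the worst-case cost of this constraint when the two sets are polytopes given by inequalities. Running times are stated up to factors polynomial in the input size.

For linear objectives and simple polytopes with at most $N$ vertices, CDC reduces to $N$ linear programs. If the polytopes lie in the unit ball, we solve SRP with tolerance $\delta$ in time $N\min\{N,\delta^{-1/2}\}$. Under the Strong Exponential Time Hypothesis (SETH), the exponent of this bound is optimal whenever $\delta$ is a fixed negative power of $N$.

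The exponent also doubles as a function of the dimension. With $m$ inequalities in $\mathbb R^n$, the canonical case reduces to $O(m^{n/2})$ convex programs. For convex polynomial objectives of degree at most four, the optimality test for SRP takes time $2^{O(n)}m^n$, and SETH rules out time $2^{n^{O(1)}}m^{(1-\varepsilon)n}$.

**Keywords:** *Single reverse polar problems, bilinear programming, vertex enumeration, fine-grained complexity*

**AMS Subject Classification:** *90C26, 90C60, 68Q17*

## 1 Introduction

The Canonical DC problem (CDC) asks to minimize a linear function over a convex set from which the interior of another convex set has been removed. It is the standard form of DC optimization [3,4]. By polarity, its nonconvex constraint becomes a bilinear inequality in the original variables and in a vector of polar variables [2]. Bigi, Frangioni and Zhang [1] let the polar variables carry a convex cost of their own, and called the result the Single Reverse Polar problem (SRP). This class includes separable complementarity and bilevel programs.

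The outer approximation algorithms of [1] leave all the nonconvex work to an oracle, which maximizes a scalar product up to a tolerance. For CDC the two vectors are constrained separately. For SRP they also share one budget constraint. Since the nonconvex objective is the same, it is argued in [1] that the two oracles should cost about the same, and that a positive tolerance should make them considerably cheaper. This leaves two questions. Is SRP computationally harder than CDC? How much does the tolerance save?

We answer both in the worst case, for polytopes given by inequalities. Suppose the objective is linear and the polytopes are simple, lie in the unit ball and have at most $N$ vertices. Then CDC requires $N$ linear programs, while the cost of SRP with tolerance $\delta$ is
$$N\min\{N,\delta^{-1/2}\}.$$
Simple algorithms attain this bound up to a factor polynomial in the input size. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), its exponent cannot be improved when $\delta$ is any fixed negative power of $N$. Thus a single linear coupling constraint squares the cost of bilinear programming, and a tolerance saves a power of $N$ only if it exceeds $N^{-2}$.

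We also prove that, under SETH, the classical bound $m^{n/2}$ for $m$ inequalities in $\mathbb R^n$ is squared. This second result uses convex objectives of degree four and a dimension that grows slowly with $m$. In the opposite direction, we show that for linear objectives the expectation of [1] is correct on average over the right-hand side of the reverse polar constraint.

The CDC oracle contains a polytope containment problem, which is co-NP-complete [7]. Maximizing the Euclidean norm over a polytope is W[1]-hard in the dimension [8]. A single product of two variables already causes NP-hardness [9,10]. None of these results compares the exponents of CDC and SRP. Recent bounds on the number of cuts [22], and on containment in the membership model [23], measure other resources. Quadratic lower bounds are known for the largest scalar product between two explicit lists of $N$ vectors [11,12], but there even one linear optimization reads the whole list. Our polytopes have descriptions of size polylogarithmic in $N$, so the disjoint problem takes almost linear time and the extra factor is due to the coupling constraint alone.

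Several of our tools come from earlier work. The algorithm combines the edge property of reverse convex programs [5] with the second-order grid estimate of Vavasis [6]. The hard instances are built on deformed products [13] whose vertices project onto a parabola, as in [14]; parabolas also underlie the reductions of [9,10]. Splitting a formula into two halves and compressing scalar products by Chinese remaindering are techniques of Williams [11,12]. What we add is a way to make all pairs of vertices optimal at once with one coupling constraint, together with two ways to evaluate a formula at those pairs. One adds few vertices and the other adds few dimensions.

Section 2 fixes the setting. Section 3 gives the algorithms. Section 4 develops the common part of the hard instances, and Section 5 proves the two lower bounds. Section 6 concludes.

## 2 The Problem and Its Optimality Test

We consider
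$$(SRP)\qquad \gamma^*=\min\{f(x)+g(w)\mid x\in\Omega,\ w\in\Gamma,\ wx\ge\alpha\},$$
where $wx$ is the scalar product. The sets $\Omega,\Gamma\subset\mathbb R^n$ are full-dimensional rational polytopes, each given by at most $m$ inequalities. The functions $f$ and $g$ are rational polynomials, convex on $\Omega$ and on $\Gamma$ respectively. The canonical DC problem is the case with $f$ linear, $g\equiv0$ and $\alpha=1$.

The notation $O^*(\cdot)$ hides a factor polynomial in the bit size of the input. A polytope is *simple* if exactly $n$ of its inequalities are tight at each vertex. A simple polytope with $N$ vertices has $nN/2$ edges, which can be listed in time $O^*(N)$ [18].

Following [1], put
$$R(\gamma)=\{(x,w)\in\Omega\times\Gamma\mid f(x)+g(w)\le\gamma\},\qquad v(\gamma)=\max\{wx-\alpha\mid (x,w)\in R(\gamma)\},$$
$$\phi(\delta)=\inf\{f(x)+g(w)\mid (x,w)\in\Omega\times\Gamma,\ wx>\alpha+\delta\},$$
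with $\max\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Given $\gamma$, we consider two tasks.

- The *exact test* decides whether $v(\gamma)\ge0$, that is, whether $\gamma^*\le\gamma$.
- The *$\delta$-test* returns a true statement among "$v(\gamma)\ge0$" and "$v(\gamma)\le\delta$".

The oracle of [1], called on $\Omega$ and $\Gamma$, performs the $\delta$-test with $\delta$ equal to the ratio of its two tolerances.

To *solve (SRP) with tolerance $\delta$* is to find $\hat\gamma$ with $\gamma^*\le\hat\gamma\le\phi(\delta)$, which is the guarantee of the algorithms in [1]. This also performs the $\delta$-test: $\gamma\ge\hat\gamma$ implies $v(\gamma)\ge0$, and $\gamma<\hat\gamma$ implies $v(\gamma)\le\delta$. Lower bounds for the tests therefore apply both to the oracle and to (SRP) itself.

The canonical case is covered by a classical observation.

**Proposition 2.1** *If $g\equiv0$, then $\gamma^*$ is the least of the values $\min\{f(x)\mid x\in\Omega,\ wx\ge\alpha\}$, where $w$ ranges over the vertices of $\Gamma$.*

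*Proof.* In a feasible pair $(x,w)$, replace $w$ by a vertex of $\Gamma$ maximizing $wx$. The new pair is feasible and has the same cost. □

By the Upper Bound Theorem [19], $\Gamma$ has at most $2m^{\lfloor n/2\rfloor}$ vertices and at most $2^{n+1}m^{\lfloor n/2\rfloor}$ nonempty faces.

SETH [15] asserts that for every $\varepsilon>0$ there is $K$ such that $K$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. Call a CNF formula a *$(K,\Delta)$-formula* if each clause has at most $K$ literals and each variable occurs in at most $\Delta$ clauses. By the Sparsification Lemma [16,17], SETH implies the following statement, which is the only form we use.

**(H)** *For every $\varepsilon>0$ there are $K\ge3$ and $\Delta$ such that satisfiability of $(K,\Delta)$-formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.*

## 3 Algorithms

This section gives the upper bounds, first in terms of the number of vertices and then in terms of the dimension.

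### 3.1 Linear Objective Functions

Divide every edge of $\Omega$ and of $\Gamma$ into $T$ equal segments. Let $\Omega_T$ and $\Gamma_T$ be the resulting sets of end points.

**Lemma 3.1** *Let $f$ and $g$ be linear and $R(\gamma)\neq\emptyset$.*

*(i) The value $v(\gamma)$ is attained with $x$ on an edge of $\Omega$ and $w$ on an edge of $\Gamma$.*

*(ii) If $\Omega$ and $\Gamma$ lie in the unit ball, then some $(x,w)\in R(\gamma)$ with $x\in\Omega_T$ or $w\in\Gamma_T$ satisfies $wx-\alpha\ge v(\gamma)-4/T^2$.*

*Proof.* Take a maximizer $(x^*,w^*)$. For fixed $w^*$, the point $x^*$ maximizes a linear function over the intersection of $\Omega$ with one halfspace. We may replace it by an optimal vertex of that intersection, which lies on an edge of $\Omega$. Doing the same for $w^*$ proves (i).

Suppose $x^*\notin\Omega_T$ and $w^*\notin\Gamma_T$, since otherwise (ii) is clear. Then the two points lie in the relative interiors of segments $I$ and $J$ of the subdivision, each of length at most $2/T$. Choose a nonzero direction $(d,e)$ parallel to $I\times J$ along which $f+g$ is constant. The quadratic function $\tau\mapsto(w^*+\tau e)(x^*+\tau d)$ has a local maximum at $0$, so it equals $w^*x^*+\tau^2ed$. Increase $\tau$ until the pair reaches the relative boundary of $I\times J$. The loss is at most $\|\tau d\|\,\|\tau e\|\le4/T^2$. □

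**Algorithm 1** Edge sampling

---

0. Set $T=\lceil2/\sqrt\delta\,\rceil$ and list $\Omega_T$ and $\Gamma_T$.
1. For each $x\in\Omega_T$, compute $f(x)+\min\{g(w)\mid w\in\Gamma,\ wx\ge\alpha\}$.
2. For each $w\in\Gamma_T$, compute $g(w)+\min\{f(x)\mid x\in\Omega,\ wx\ge\alpha\}$.
3. Return the least value $\hat\gamma$ found.

---

**Theorem 3.1** *Let $f$ and $g$ be linear, and let $\Omega$ and $\Gamma$ be simple, with $N_\Omega$ and $N_\Gamma$ vertices.*

*(i) (SRP) can be solved exactly in time $O^*(N_\Omega N_\Gamma)$.*

*(ii) If both polytopes lie in the unit ball and $\delta\in(0,1]$, then Algorithm 1 solves (SRP) with tolerance $\delta$ using $O(n(N_\Omega+N_\Gamma)\delta^{-1/2})$ linear programs.*

*Proof.* If (SRP) is feasible, Lemma 3.1(i) with $\gamma=\gamma^*$ gives an optimal solution on a pair of edges. Each pair of edges yields a problem in two variables with one quadratic constraint, which can be solved exactly in polynomial time. This proves (i).

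Every finite value computed by Algorithm 1 is the cost of a feasible pair, so $\hat\gamma\ge\gamma^*$. If $\phi(\delta)$ is finite, compactness gives $v(\phi(\delta))\ge\delta\ge4/T^2$. Lemma 3.1(ii) then provides a feasible pair of cost at most $\phi(\delta)$ with $x\in\Omega_T$ or $w\in\Gamma_T$. Hence $\hat\gamma\le\phi(\delta)$. □

Since $\delta^{-1/2}$ is integrable at $0$, the exact test is cheap for most values of $\alpha$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1(ii), fix $\gamma$ and draw $\alpha$ uniformly from an interval of length $l\le1$. Then the exact test can be performed with an expected number $O(n(N_\Omega+N_\Gamma)\,l^{-1/2})$ of linear programs.*

*Proof.* We may suppose $R(\gamma)\ne\emptyset$. Let $\mu_T$ be the largest value of $wx$ over the pairs in $R(\gamma)$ with $x\in\Omega_T$ or $w\in\Gamma_T$. It does not depend on $\alpha$, and computing it takes $O(n(N_\Omega+N_\Gamma)T)$ linear programs. By Lemma 3.1(ii), it settles the test unless $\mu_T<\alpha\le\mu_T+4/T^2$.

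Try $T=1,2,4,\dots$ in turn. The value $2T$ is tried with probability at most $\min\{1,4/(lT^2)\}$. The sum of $2T\min\{1,4/(lT^2)\}$ over the powers of two is $O(l^{-1/2})$. □

### 3.2 Polynomial Objective Functions

With nonlinear objectives, optimal solutions need not lie on edges [1, Example 2.1]. A standard argument handles all pairs of faces.

**Proposition 3.1** *If $f$ and $g$ have degree at most four, the exact test can be performed in time $O^*(2^{O(n)}m^{2\lfloor n/2\rfloor})$.*

*Proof.* Let $X=\{(x,w)\in\mathbb R^{2n}\mid wx\ge\alpha,\ f(x)+g(w)\le\gamma\}$. Suppose that $X$ meets $\Omega\times\Gamma$, and let $F$ be a minimal face of $\Omega\times\Gamma$ that meets $X$. A connected component of $X\cap\operatorname{aff}F$ that meets $F$ avoids the relative boundary of $F$. It is therefore contained in $F$.

So it suffices to compute, for every face $F$, a point in each connected component of $X\cap\operatorname{aff}F$, and to check whether one of these points lies in $\Omega\times\Gamma$. For two polynomials of bounded degree in at most $2n$ variables, this takes time $O^*(2^{O(n)})$ [21, Chapter 13]. There are $2^{O(n)}m^{2\lfloor n/2\rfloor}$ faces, and they can be listed in polynomial time per face [20]. □

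## 4 Making All Pairs of Vertices Optimal

This section builds a bilinear program with one coupling constraint whose optimal solutions correspond to pairs of vertices. Section 5 will break the ties among them according to a formula.

### 4.1 A Deformed Product of Polygons

Fix an even integer $M\ge4$, an integer $W>M$ and a rational $\rho\in(0,1/(4W)]$. Fix also $k=k_1+k_0$, with $k_1\ge1$ and $k_0\ge0$. For $j=1,\dots,k$ take integers
$$1\le c_{j,0}<c_{j,1}<\dots<c_{j,M-1}\le W-1.$$
We call the indices $j\le k_1$ *linked* and the others *free*. Put $\rho_j=\rho$ for $2\le j\le k_1$, and $\rho_j=0$ otherwise.

The variables are $p=(u_1,y_1,\dots,u_k,y_k)$. Write $\tau_j=\rho_ju_{j-1}$, with $\tau_1=0$. Let $D\subset\mathbb R^{2k}$ be defined by the following $M$ inequalities for each $j$, in which the subscript $j$ is omitted:
$$\begin{aligned}
y&\ge(c_i+c_{i+1})u-c_ic_{i+1}-(-1)^i(c_{i+1}-c_i)\tau,\qquad i=0,\dots,M-2,\\
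y&\le(c_0+c_{M-1})u-c_0c_{M-1}-(c_{M-1}-c_0)\tau.
\end{aligned}\tag{1}$$
For fixed $\tau\in[0,1/4]$, these are the sides of the $M$-gon inscribed in the parabola $y=u^2-\tau^2$ whose vertices are
$$u=c_i+(-1)^i\tau,\qquad y=c_i^2+2(-1)^ic_i\tau,\qquad i=0,\dots,M-1.\tag{2}$$
Indeed, the chord through the abscissas $r$ and $r'$ is $y=(r+r')u-rr'-\tau^2$, and the term $\tau^2$ cancels when the two indices have opposite parity.

The abscissas in (2) lie in $[3/4,W-3/4]$ and are at least $1/2$ apart. By induction on $j$, we have $\tau_j\in[0,\rho W]\subseteq[0,1/4]$ on $D$, and $D$ is a full-dimensional polytope.

For $\theta\in\{0,\dots,M-1\}^k$, let $p(\theta)$ be the point obtained by choosing vertex $\theta_j$ of the $j$-th polygon, for $j=1,\dots,k$ in turn. Define linear functions $h_j$ and a concave function $V$ by
$$h_0=0,\qquad h_j=y_j+\rho_j^2h_{j-1},\qquad V(p)=\sum_{j=k_1}^k(h_j-u_j^2).$$

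**Lemma 4.1** *We have $h_j=u_j^2$ at every $p(\theta)$, for all $j$. Moreover, let $0<\sigma\le\rho^{k_1}$. Every $p\in D$ can be written as*
$$p=(1-\pi)\,p(\theta)+\pi\tilde p,\qquad \tilde p\in D,\quad \pi\in[0,1],\tag{3}$$
*in such a way that $V(p)\ge\sigma^2\pi/2$ and $0\le h_j-u_j^2\le W^2\pi$ at $p$, for all $j$.*

*Proof.* At $p(\theta)$ we have $y_j=u_j^2-\rho_j^2u_{j-1}^2$, so the first claim follows by induction.

The vertices (2) are affine in $\tau$. Hence, again by induction on $j$, every $p\in D$ is the expectation of $p(\Theta)$ for some random tuple $\Theta$. Let $\theta$ be a most likely value of $\Theta$ and let $1-\pi$ be its probability. This gives (3). By the first claim, the value of $h_j-u_j^2$ at $p$ is the variance of $u_j(p(\Theta))$, which lies between $0$ and $W^2\pi$.

Now compare the points associated with two distinct tuples. If the tuples differ at a free index $j$, the values of $u_j$ differ by at least $1$. Otherwise, let $j\le k_1$ be the last index at which they differ. The values of $u_j$ differ by at least $1/2$, and each later linked index multiplies the difference by $\rho$. So the values of $u_{k_1}$ differ by at least $\rho^{k_1-1}/2\ge\sigma$.

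A variance is half the expected squared difference of two independent copies. If $\Theta'$ is an independent copy of $\Theta$, we therefore get
$$V(p)\ge\tfrac12\sigma^2\Pr(\Theta\neq\Theta')\ge\tfrac12\sigma^2\pi.\qquad\square$$

### 4.2 The Coupling Constraint

Take a second polytope $D'$ of the same kind, with the same $M$, $W$ and $\rho$, with $k_2\ge1$ linked indices and $k_0$ free ones. Primes denote the quantities that refer to $D'$. Pair the index $k_1$ of $D$ with the index $k_2$ of $D'$. Pair the free indices in order, and require paired free indices to have the same numbers $c_{j,i}$. Put
$$a=u_{k_1},\qquad a'=u'_{k_2},\qquad \sigma=\rho^{\max\{k_1,k_2\}}.$$
For $(p,s)\in D\times[-W,W]$ and $(p',t)\in D'\times[-W,W]$ define
$$\Psi=\sum_{\text{pairs }(j,j')}\bigl(2u_ju'_{j'}-h_j-h'_{j'}\bigr)+2ta-2sa'-st+4W(s-t).$$
This function is *biaffine*: it is affine in $(p,s)$ for fixed $(p',t)$, and conversely.

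**Lemma 4.2** *(i) If $\theta$ and $\theta'$ agree on the paired free indices, then $\Psi=0$ at $p=p(\theta)$, $p'=p'(\theta')$, $s=t=a-a'$.*

*(ii) At any point, let $\pi$ and $\pi'$ be given by Lemma 4.1. Then, for some $\mu\in[W,5W]$,*
$$\Psi\le-\tfrac12\sigma^2(\pi+\pi')+\mu(s-t).$$

*Proof.* Since $2ta-st=2sa-s^2+(t-s)(2a-s)$, we have
$$\Psi=-V(p)-V'(p')-(a-a'-s)^2-\sum_{\text{free pairs}}(u_j-u'_{j'})^2+(4W-2a+s)(s-t).\tag{4}$$
The last coefficient lies in $[W,5W]$. Both claims now follow from Lemma 4.1. □

Identity (4) already shows, with no complexity assumption, what one coupling constraint can do.

**Example 4.1** Take $k_0=0$ and $k_1=k_2=k$. The two polytopes lie in $\mathbb R^{2k+1}$ and have at most $N=2M^k$ vertices each. By (4), maximizing $\Psi$ subject to $s\le t$ yields exactly $M^{2k}=N^2/4$ optimal solutions, one for each pair $(\theta,\theta')$.

Without a coupling constraint, a biaffine function on the same polytopes has at most $N$ isolated maximizers. Indeed, each component of an isolated maximizer is the unique best reply to the other, so it is a vertex and determines the other.

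### 4.3 Passing to the Scalar Product

The next lemma converts a biaffine function into the format of (SRP), at the price of one dimension.

**Lemma 4.3** *Let $P,P'\subseteq[-H,H]^{n-1}$ be full-dimensional rational polytopes, where $H\ge1$ is an integer. Let $\Phi$ be a biaffine function with rational coefficients in $[-H,H]$, let $\eta>0$ be rational, and put $\kappa=4n^2H^2$.*

*In polynomial time one can compute $\varepsilon_0>0$ and invertible linear maps taking $[1,1+\varepsilon_0]\times P$ and $[1,1+\varepsilon_0]\times P'$ to polytopes $\Omega$ and $\Gamma$ in the unit ball of $\mathbb R^n$, such that*
$$|\kappa^2wx-\Phi(z,z')|\le\eta/8$$
*whenever $x$ and $w$ are the images of $(z_0,z)$ and $(z_0',z')$.*

*Proof.* Write $\Phi(z,z')=(1,z')^TA(1,z)$. Choose $\varepsilon_0\in(0,1)$ with $A+\varepsilon_0I$ invertible, which excludes at most $n$ values. Put
$$x=(A+\varepsilon_0I)(z_0,z)/\kappa,\qquad w=(z_0',z')/\kappa.$$
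Both vectors have norm at most $1$. The error is at most $\varepsilon_0$ times a polynomial in $n$ and $H$, so a small $\varepsilon_0$ of polynomial bit size suffices. □

The construction preserves simplicity and doubles the number of vertices. Functions on $P$ and $P'$ become functions on $\Omega$ and $\Gamma$ of the same degree, and convexity is preserved.

## 5 Lower Bounds

In both reductions, the variables of a formula are split into *blocks* of at most $b$ variables, and $M=2^b$. Each block is assigned to an index of $D$ or of $D'$. The binary digits of $\theta_j$ give the truth values in the block assigned to $j$.

For a clause $C$, let $J(C)$ be the set of indices of $D$ whose blocks meet $C$. Define $J'(C)$ in the same way for $D'$. The number of clauses is denoted by $q$, and we may assume $1\le q\le\Delta\nu$.

### 5.1 The Exponent in the Number of Vertices

**Theorem 5.1** *Assume SETH, and fix a rational $\lambda\in(0,1]$ and $\varepsilon>0$. Consider instances with $f$ and $g$ linear, $\alpha=0$, and $\Omega,\Gamma$ simple polytopes in the unit ball.*

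*(i) No algorithm performs the $\delta$-test with $\delta=1/\lceil N^{2\lambda}\rceil$ in time $O^*(N^{1+\lambda-\varepsilon})$, for all $N$ and all instances in which both polytopes have at most $N$ vertices.*

*(ii) No algorithm performs the exact test in time $O^*(N^{1+\lambda-\varepsilon})$, for all $N$ and all instances in which $\Omega$ has at most $N$ vertices and $\Gamma$ has at most $N^\lambda$.*

Both exponents match Theorem 3.1. Since a smaller tolerance only makes the test harder, the case $\lambda=1$ of (i) also settles all $\delta\le N^{-2}$. In the setting of (ii), the canonical problem on the same polytopes takes time $O^*(N^\lambda)$, by Proposition 2.1.

To prove the theorem we add one coordinate per clause to $D$. The main task is to show that this creates few new vertices.

Take $c_{j,i}=i+1$, $W=M+1$ and $\rho=1/(4W)$. Let $d_{j,i}(p)$ be the sum of the slacks of the two inequalities in (1) that are tight at vertex $i$ of the $j$-th polygon. It is an affine function of $p$.

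At the point of the parabola with abscissa $u$, the side with end abscissas $r$ and $r'$ has slack $|u-r|\,|u-r'|$. Hence $d_{j,i}$ vanishes at vertex $i$, is at least $1/4$ at every other vertex of the polygon, and lies in $[0,2W^2]$ throughout $D$.

Let $E$ be the polytope of the pairs $(p,\xi)\in D\times\mathbb R^q$ satisfying $\sum_C\xi_C\le q+1$ and, for each clause $C$,
$$\xi_C\ge0,\qquad \xi_C\ge1-12\sum_{j\in J(C)}d_{j,\theta_j}(p).\tag{5}$$
The second inequality is imposed for every tuple $(\theta_j)_{j\in J(C)}$ that falsifies all literals of $C$ in the blocks of $D$. If $J(C)$ is empty, it reads $\xi_C\ge1$. We call (5) the inequalities *of* $C$.

At $p(\theta)$, the least admissible value of $\xi_C$ is $1$ if $\theta$ falsifies all these literals, and $0$ otherwise.

Now relax the $i$-th inequality of $E$ by $\varepsilon_1^i$, and call the result $\tilde E\supseteq E$. By the standard perturbation argument of linear programming, a sufficiently small $\varepsilon_1>0$ of polynomial bit size has three effects:

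- $\tilde E$ is simple;
- the inequalities tight at any vertex of $\tilde E$ are all tight at some vertex of $E$;
- those two vertices are closer than any prescribed rational distance.

**Lemma 5.1** *The polytope $\tilde E$ has at most $(q+1)M^k\binom{2k+q}{2k}$ vertices.*

*Proof.* Take a vertex of $\tilde E$ and the corresponding vertex $(p,\xi)$ of $E$. For each $j$, write $(u_j,y_j)$ as a convex combination of the vertices of its polygon. Let $\theta_j^*$ be a vertex of largest weight.

Every side that is tight at $p$ contains $\theta_j^*$. If the second inequality in (5) is tight for a tuple $\theta$, then $d_{j,\theta_j}(p)\le1/12$ for all $j\in J(C)$. Thus $\theta_j$ has weight at least $2/3$, and $\theta_j=\theta_j^*$. So, once $\theta^*$ is known, the tight inequalities are confined to $2k$ inequalities of $D$, at most two inequalities of each clause, and the bound on $\sum_C\xi_C$.

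At the vertex of $\tilde E$, exactly $2k+q$ inequalities are tight, and they are linearly independent. Call a clause *loose* if none of its inequalities is tight there, and *double* if two are.

If the bound on the sum is not tight, linear independence excludes loose clauses. If it is tight, linear independence allows at most one. In that case there is exactly one: a clause that is not loose has $\xi_C\le1$ at $(p,\xi)$, while the sum equals $q+1$. In either case, the number of tight inequalities of $D$ plus the number of double clauses is exactly $2k$.

Subtracting the two equations of each double clause, we obtain $2k$ independent equations in the coordinates $p$ alone. They determine these coordinates. Each $\xi_C$ with $C$ not loose is then the largest of its lower bounds, and the loose coordinate, if any, is fixed by the sum.

A vertex is therefore determined by $\theta^*$, by a choice of $2k$ objects among $2k+q$, and by the identity of the loose clause, if there is one. □

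*Proof of Theorem 5.1.* We may suppose $\varepsilon\le1$. Take $K$ and $\Delta$ from (H), applied with $\varepsilon/4$. Choose a constant $b\ge2$ so large that $M=2^b$ satisfies
$$\max\{8,\ e^2(1+\Delta b/\lambda)^2\}\le M^{\varepsilon/8}.\tag{6}$$
Given a $(K,\Delta)$-formula with $\nu$ large, put
$$k=\Bigl\lceil\frac{\nu}{(1+\lambda)b}\Bigr\rceil,\qquad k_2=\lceil\lambda k\rceil,\qquad N=\lceil M^{(1+\varepsilon/4)k}\rceil.$$
For (i), take $k_1=k_2$ and $k_0=k-k_1$. For (ii), take $k_1=k$ and $k_0=0$.

Assign the blocks to the $k$ indices of $D$ and the $k_2$ linked indices of $D'$. This is possible because $b(k+k_2)\ge\nu$. The free indices of $D'$ carry no variables. Construct $E$ and $E'$ as above, and put
$$\eta=\frac{\sigma^2}{48KW^2q},\qquad \Phi=\Psi-\eta\sum_C\xi_C\xi'_C+\frac\eta2,\qquad f=s,\qquad g=-t.$$
The constraint $f+g\le0$ is then $s\le t$.

Suppose the formula is satisfiable. Encode a satisfying assignment as $(\theta,\theta')$, copying the free entries of $\theta$ into $\theta'$. Take the point of Lemma 4.2(i) with the least admissible $\xi$ and $\xi'$. Every product $\xi_C\xi_C'$ vanishes, so $\Phi=\eta/2$.

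Suppose the formula is unsatisfiable, and take any points of $E\times[-W,W]$ and $E'\times[-W,W]$ with $s\le t$. Let $(\theta,\pi)$ and $(\theta',\pi')$ be given by Lemma 4.1. The assignment $(\theta,\theta')$ falsifies some clause $C$. By (3), we have $d_{j,\theta_j}(p)\le2W^2\pi$. Hence (5) gives
$$\xi_C\ge1-24KW^2\pi,\qquad \xi_C'\ge1-24KW^2\pi'.$$
All the coordinates of $\xi$ and $\xi'$ are nonnegative, so
$$\sum_C\xi_C\xi_C'\ge1-24KW^2(\pi+\pi').$$
By Lemma 4.2(ii) and the choice of $\eta$,
$$\Phi\le-\tfrac12\sigma^2(\pi+\pi')+24KW^2\eta(\pi+\pi')-\frac\eta2\le-\frac\eta2.$$

Replace $E$ and $E'$ by $\tilde E$ and $\tilde E'$, with $\varepsilon_1$ so small that this upper bound grows by at most $\eta/8$. If the two dimensions differ, multiply the smaller polytope by a simplex on which $\Phi$ does not depend. Now apply Lemma 4.3, where $H$, and hence $\kappa$, is polynomial in $\nu$. With $\alpha=0$, we obtain an instance of size polynomial in $\nu$ such that
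$$v(0)\ge\frac{\eta}{4\kappa^2}\ \text{ if the formula is satisfiable},\qquad v(0)<0\ \text{ otherwise}.\tag{7}$$

Next we count vertices. Let $k'$ be the number of indices of either $D$ or $D'$. Then $k'\ge\lambda k$ and $q\le2\Delta bk$, so (6) gives
$$\binom{2k'+q}{2k'}\le\bigl(e(1+\Delta b/\lambda)\bigr)^{2k'}\le M^{\varepsilon k'/8}.$$
By Lemma 5.1, the corresponding final polytope has at most $M^{(1+\varepsilon/8)k'}\nu^{O(1)}$ vertices. For large $\nu$, this is at most $N$ when $k'=k$, and at most $N^\lambda$ when $k'=k_2$. So the instance has the required form, and in case (ii) the exact test decides the formula.

In case (i), we have $\sigma\ge(8M)^{-k_2}$. Using (6) once more,
$$\frac{\eta}{4\kappa^2}\ge M^{-2\lambda(1+\varepsilon/8)k}\,\nu^{-O(1)}>N^{-2\lambda}\ge\delta$$
for large $\nu$. By (7), the $\delta$-test decides the formula.

In both cases, an algorithm with the stated running time would decide the formula in time
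$$2^{(1+\varepsilon/4)(1-\varepsilon/(1+\lambda))\nu}\,\nu^{O(1)}=O(2^{(1-\varepsilon/4)\nu}),$$
contradicting (H). □

### 5.2 The Exponent in the Dimension

One coordinate per clause is too expensive for a bound in terms of $n$. We now encode all the clauses in polylogarithmically many coordinates, and let the objective function enforce the relations among them.

**Theorem 5.2** *Assume SETH, and fix $\varepsilon>0$ and $d\ge1$. No algorithm performs the exact test in time $O^*(2^{n^d}m^{(1-\varepsilon)n})$ on all instances in which $f$ and $g$ are polynomials of degree at most four, convex on $\Omega$ and on $\Gamma$.*

This matches the exponent in Proposition 3.1. When $g\equiv0$, Proposition 2.1 needs only $O(m^{\lfloor n/2\rfloor})$ convex programs, for any convex $f$.

Fix $K\ge3$ and $\Delta$, and consider a $(K,\Delta)$-formula with $\nu$ large. Put
$$k_1=k_2=k=\lceil\log^5\nu\rceil,\qquad k_0=0,\qquad b=\lceil\nu/(2k)\rceil,\qquad \ell=\lceil\log^2\nu\rceil.$$
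Assign the blocks to the $2k$ indices. Write $c(\theta)=(c_{j,\theta_j})_{j\le k}$, and define $c'(\theta')$ likewise. The first lemma adapts the Chinese remainder compression of [12].

**Lemma 5.2** *In time $2^{o(\nu)}$ one can compute an integer $W=2^{o(\nu)}$, abscissas for $D$ and $D'$, a set $\mathcal Z$ of $2^{o(\nu)}$ integers, and polynomials $U_1,\dots,U_\ell$ in $u$ and $U'_1,\dots,U'_\ell$ in $u'$, with the following properties.*

*(i) Each polynomial is a product of $K$ affine functions with integer coefficients. These coefficients and the elements of $\mathcal Z$ have $O(\nu)$ bits.*

*(ii) The assignment $(\theta,\theta')$ satisfies the formula if and only if*
$$\sum_{e=1}^\ell U_e(c(\theta))\,U'_e(c'(\theta'))\in\mathcal Z.$$

*Proof.* We color the clauses so that clauses meeting a common block get different colors and no color is used more than $\ell$ times. A clause shares a block with at most $K\Delta b$ others, and at most $q/\ell$ colors can be full. So a greedy coloring succeeds with
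$$\chi=K\Delta b+\lfloor q/\ell\rfloor+1=O(\nu/\log^2\nu)$$
colors. Within each color, give the clauses distinct *positions* in $\{1,\dots,\ell\}$.

Let $\mathfrak p_1,\dots,\mathfrak p_\chi$ be the first $\chi$ primes greater than $\ell$, and let $\Pi$ be their product. Then $\log\Pi=O(\nu/\log\nu)$. Let $\iota_i\in[0,\Pi)$ be congruent to $1$ modulo $\mathfrak p_i$ and to $0$ modulo the other primes.

At most one clause of color $i$ meets block $j$. For $0\le r<M$, choose $c_{j,r}\in(r\Pi,(r+1)\Pi]$ with the following residues. It is $1$ modulo $\mathfrak p_i$ if this clause exists and the value $r$ falsifies all its literals in block $j$. Otherwise it is $0$ modulo $\mathfrak p_i$. Put $W=M\Pi+1$.

For each clause $C$, list the variables $u_j$ with $j\in J(C)$. Pad the list with the constant $1$ to get $u_{C,1},\dots,u_{C,K}$. Define
$$U_e(u)=\prod_{r=1}^K\ \sum_{C\text{ in position }e}\iota_{\operatorname{color}(C)}\,u_{C,r}.$$
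Make the same definitions for $D'$.

Consider $U_e(c(\theta))\,U_e'(c'(\theta'))$ modulo $\mathfrak p_i$. It is $1$ if the clause of color $i$ and position $e$ exists and is falsified, and $0$ otherwise. The sum in (ii) is therefore congruent to the number of falsified clauses of color $i$, which is at most $\ell<\mathfrak p_i$. So the assignment is satisfying if and only if $\Pi$ divides the sum.

The sum lies between $0$ and $\ell(\chi\Pi W)^{2K}=2^{o(\nu)}$. Let $\mathcal Z$ consist of the multiples of $\Pi$ in this range. □

Introduce one new variable for each partial product of each $U_e$, and one for each product $U_eU_{e'}$. This gives variables $\xi_1,\dots,\xi_G$ with $G\le K\ell+\ell^2$. Each $\xi_i$ is meant to equal a quadratic polynomial $Q_i$ in $u,\xi_1,\dots,\xi_{i-1}$.

Let $\hat\xi(u)$ be the solution of these equations. Choose a box $\mathcal B$ with sides of length $2^{O(\nu)}$ that contains $\hat\xi(u)$ for all $u\in[0,W]^k$.

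**Lemma 5.3** *One can compute positive weights $\omega_i$ of bit size polynomial in $\nu$ such that, with*
$$F(u,\xi)=\sum_{i=1}^G\omega_i(\xi_i-Q_i)^2,$$
*the function $\|u\|^2+F(u,\xi)$ is convex on $[0,W]^k\times\mathcal B$.*

*Proof.* Let $Z=2^{O(\nu)}$, with $Z\ge1$, bound $|\xi_i-Q_i|$, $\|\nabla Q_i\|$ and $\|\nabla^2Q_i\|$ on this box. Put $\omega_i=(8Z^2)^{-i}$ for $i\ge0$.

We show by induction that $\|u\|^2$ plus the first $i$ terms of $F$ has Hessian at least $\omega_iI$ in the variables $u,\xi_1,\dots,\xi_i$. This is clear for $i=0$.

Consider a direction $(z,z_i)$, where $z_i$ is the component along $\xi_i$. The second derivative of the $i$-th term in this direction is
$$2\omega_i(z_i-\nabla Q_i\,z)^2-2\omega_i(\xi_i-Q_i)\,z^T\nabla^2Q_i\,z\ \ge\ \omega_iz_i^2-4\omega_iZ^2\|z\|^2.$$
The earlier terms contribute at least $\omega_{i-1}\|z\|^2=8\omega_iZ^2\|z\|^2$. The total is at least $\omega_i(z_i^2+\|z\|^2)$. □

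*Proof of Theorem 5.2.* We may suppose $\varepsilon\le1$. Take $K$ and $\Delta$ from (H), applied with $\varepsilon/2$. Perform the construction above on both sides. We build one instance for each $\zeta\in\mathcal Z$.

Expand
$$\Bigl(\sum_eU_eU_e'-\zeta\Bigr)^2=\sum_{e,e'}(U_eU_{e'})(U'_eU'_{e'})-2\zeta\sum_eU_eU'_e+\zeta^2.$$
Substituting the new variables on the right gives a biaffine function $B(\xi,\xi')$. Put
$$\hat B(\theta,\theta')=B\bigl(\hat\xi(c(\theta)),\hat\xi'(c'(\theta'))\bigr).$$
By Lemma 5.2, if the formula is satisfiable then $\hat B$ vanishes for some $\zeta$, $\theta$ and $\theta'$. If it is unsatisfiable, then $\hat B\ge1$ always.

We have $|\xi_i-Q_i|\le\sqrt{F/\omega_i}$, and each $Q_i$ is $Z$-Lipschitz on the box. Induction on $i$ therefore yields a computable integer $\Lambda\ge1$, of bit size polynomial in $\nu$, such that on the boxes $|B|\le\Lambda$ and, for all $\theta$ and $\theta'$,
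$$|B(\xi,\xi')-\hat B(\theta,\theta')|\le\Lambda\bigl(\|u-c(\theta)\|_\infty+\|u'-c'(\theta')\|_\infty+\sqrt F+\sqrt{F'}\bigr).\tag{8}$$
The number $\Lambda$ does not depend on $\rho$. So we may now choose
$$\rho=\frac1{16\Lambda W},\qquad \beta=\frac{\sigma^2}{20kW^3},\qquad \eta=\frac{\beta}{4\Lambda^2}.$$
On $D\times\mathcal B\times[-W,W]$ and $D'\times\mathcal B'\times[-W,W]$ define
$$f=s+\beta\Bigl(F+\sum_{j=1}^k(u_j^2-h_j)\Bigr),\qquad g=-t+\beta\Bigl(F'+\sum_{j=1}^k(u_j'^2-h'_j)\Bigr),$$
$$\Phi=\Psi-\eta B+\frac\eta2.$$
By Lemma 5.3, $f$ and $g$ are convex on these polytopes, and their degree is at most four.

Suppose $\hat B(\theta,\theta')=0$. Take the point of Lemma 4.2(i), with $\xi=\hat\xi(u)$ and $\xi'=\hat\xi'(u')$. Then $f+g=0$. By (2), we have $\|u-c(\theta)\|_\infty\le\rho W$, and likewise for $u'$. Hence (8) gives $B\le1/8$, and $\Phi\ge3\eta/8$.

Suppose the formula is unsatisfiable, and take any point with $f+g\le0$. Let $(\theta,\pi)$ and $(\theta',\pi')$ be given by Lemma 4.1. That lemma implies
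$$s-t\le\beta kW^2(\pi+\pi')-\beta(F+F').$$
By Lemma 4.2(ii), in which $1\le\mu\le5W$, and by the choice of $\beta$,
$$\Psi\le-\tfrac14\sigma^2(\pi+\pi')-\beta(F+F').\tag{9}$$
By (3), we have $\|u-c(\theta)\|_\infty\le(\rho+\pi)W$. Also $\Lambda\sqrt F\le1/16+4\Lambda^2F$. The same bounds hold on the other side, so (8) gives
$$B\ge\tfrac34-\Lambda W(\pi+\pi')-4\Lambda^2(F+F').\tag{10}$$
Since $\eta\Lambda W\le\sigma^2/4$ and $4\eta\Lambda^2=\beta$, inequalities (9) and (10) yield $\Phi\le-\eta/4$.

Apply Lemma 4.3 and take $\alpha=0$. The formula is satisfiable if and only if $v(0)\ge0$ for at least one $\zeta\in\mathcal Z$. Each of the $2^{o(\nu)}$ instances has bit size $2^{o(\nu)}$ and satisfies
$$n=2k+O(\log^4\nu)=(2+o(1))k,\qquad \log_2m=(1+o(1))b.$$
Thus $2^{n^d}=2^{o(\nu)}$ and $m^n=2^{(1+o(1))\nu}$. The assumed algorithm would decide the formula in time $2^{(1-\varepsilon)\nu+o(\nu)}$, contradicting (H). □

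**Remark 5.1** The hard instances in both theorems are not degenerate in the sense of [1], provided that $\varepsilon_0$ and $\varepsilon_1$ are small enough.

They are feasible. Starting from a point of Lemma 4.2(i), with $\xi$ and $\xi'$ chosen as in the proofs, decrease $t$ by one. This gives $\Phi\ge W-1$ and $f+g=1$.

The reverse polar constraint is essential. By (4), feasibility forces $s-t>-1$ and hence $f+g\ge-2$, whereas the unconstrained minimum is at most $-2W$.

Finally, $\partial\Phi/\partial s\ge W$ and $\partial\Phi/\partial t\le-W$. Since $\gamma^*\le1$, an optimal solution cannot have both $s=W$ and $t=-W$. So $wx$ can be increased by moving only $x$ or only $w$. By [1, Theorem 3.1], the instances are regular and $\phi$ is locally Lipschitz at $0$.

## 6 Conclusions

Giving the polar variables a cost adds only one constraint to the optimality test, but under SETH it doubles the exponent of the worst-case running time over polytopes. For linear objectives and simple polytopes in the unit ball, the exponent in the number of vertices is now determined at every tolerance $\delta=N^{-2\lambda}$: it is $1+\min\{\lambda,1\}$, and edge sampling or the enumeration of pairs of edges attains it. For convex objectives of degree four, the exponent of $m$ grows from $n/2$ to $(1-o(1))n$.

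These are conditional worst-case statements. Corollary 3.1 shows that the extra cost of the test can be small on average.

Two restrictions of Theorem 5.2 remain. Its instances have dimension polynomial in $\log\log m$ rather than constant, and their objectives are nonlinear. For linear objectives, Example 4.1 shows that there can be $m^{n-1}$ isolated optimal solutions of the test in fixed odd dimension, up to a constant factor. We do not know whether time $m^{(1-o(1))n}$ is necessary in that case.
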